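# On the Smoothed Size of the Efficient Set in the Minimum Cost Flow Problem with the Moment Multicriterion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The efficient set of a multicriteria minimum cost flow problem can meet exponentially many faces of the flow polytope. We study what happens for a fixed number $q$ of nonlinear criteria when each of the $m$ arc costs is shifted by an independent random amount from $[0,1]$ with density at most $\varphi$. Suppose that the criteria are the first $q$ moments of the total cost, and that the arc costs are nonnegative, with means at least $1$ and $L^q$ norms at most $B-1$. Then the expected number of faces met is $O((B^{6q}m^3\varphi)^{q-1})$, for arbitrary capacities and arbitrarily dependent costs. The exponent of $\varphi$ is optimal. An algorithm lists a family containing all these faces by solving exactly an expected polynomial number of convex subproblems. Polynomial bounds are also proved for integer flows of polynomially bounded size, and for nonconvex criteria which have bounded values and derivatives and which all increase with the shift.

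**Keywords:** Multicriteria Network Flow Problem; Efficient Set; Stochastic Costs; Smoothed Analysis; Isolation Lemma

## 1. Introduction

The examples of Zadeh [1] and Ruhe [2] show that the efficient frontier of a bicriteria flow problem may have exponentially many pieces. This is the usual reason for replacing the frontier with sandwich bounds, see Rote [3]. Kostrzewska and Socha [4] applied such bounds to flows with random costs and two moment criteria, and they proposed the moment multicriterion as the next problem to solve. Their work suggests a question: are exponential efficient sets a stable feature of the stochastic problem, or do they need finely tuned data?

Smoothed analysis [5] gives this question a precise form. Beier and Vöcking [6], Röglin and Teng [7], Moitra and O'Donnell [8], and Brunsch and Röglin [9] proved polynomial bounds for the expected number of efficient solutions of discrete problems. In their model, all criteria except one are linear and independently perturbed. Kelner and Nikolova [10] treated perturbed linear projections of polytopes with small integer vertices. Brunsch *et al.* [11] obtained a bound independent of capacities for the trade-off between the value and the linear cost of a flow. Li and Singer [12] bounded the Lasso path when the whole design matrix is perturbed. These results do not cover the moment multicriterion, in which several criteria are nonlinear, all of them depend on the same costs, and efficient flows lie inside faces of high dimension. We know of no earlier smoothed bound for this setting.

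In this paper only one number per arc is perturbed. The network, the supplies, the capacities and the joint distribution of the centered costs stay fixed. Under the assumptions listed in the abstract, the efficient set for $q$ moments meets $O((B^{6q}m^3\varphi)^{q-1})$ faces in expectation. For $q=2$ and rational data, the exact frontier is computed in expected time polynomial in the input length, $B$ and $\varphi$. A larger polynomial bound holds without convexity, provided that the criteria are smooth and bounded and that each increases with the shift. Because of the last requirement, our results do not contain those of [6-9], where one criterion is arbitrary.

The proofs combine several known ideas. The thresholds of Section 3.2 descend from the isolation lemma of Mulmuley, Vazirani and Vazirani [13] and its version for flows by Gamarnik, Shah and Wei [14]. They do not suffice here, since the gradient of a nonlinear criterion adapts to the perturbation and can cancel it. We overcome this by counting shattered sets of capacity bounds with Pajor's lemma [15]. Once the bounds in such a set are active, the possible gradients, apart from the shift itself, lie in a small set which does not depend on the shifts of those arcs. We also use Minty's parametrization [16], in the manner of Dudley [17], and shattering with a margin, as in Alon *et al.* [18].

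Section 2 describes the model. Section 3 introduces the counting method and two algorithms, and Section 4 contains the main theorems. Section 5 gives the lower bound and an application to uncorrelated costs with arbitrary variances. Section 6 concludes, and all proofs are in the Appendix.

## 2. Problem Statement

Consider a directed network with $m$ arcs and incidence matrix $D$. Its feasible set is the nonempty polytope

$$X=\{x\in R^m: Dx=b,\ l\le x\le u\},$$

where $b$ and $0\le l\le u$ are arbitrary real vectors.

Every arc $e$ with $l_e<u_e$ has two *bounds*, $x_e\ge l_e$ and $x_e\le u_e$. Let $I$ be the set of all bounds, so that $|I|\le 2m$. The *active set* $T(x)\subseteq I$ consists of the bounds which hold at $x$ with equality. For $A\subseteq I$ put

$$X_A=\{x\in X: A\subseteq T(x)\}.$$

The *shifts* $\xi_1,\dots,\xi_m\in[0,1]$ are independent random variables with densities at most $\varphi$. For example, each may be uniform on $[0,1/\varphi]$. They are drawn once and then become part of the instance. We write $E_\xi$ for the expectation over the shifts and put

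$$\delta=\frac1{2m\varphi}.$$

For $q\ge2$ we consider the problem

$$\min\,[f_1(x,\xi^Tx),\dots,f_q(x,\xi^Tx)]^T\quad\text{s.t. }x\in X. \tag{1}$$

A feasible point is *weakly efficient* if no feasible point is strictly better in all criteria. Every efficient point is weakly efficient. Let $N(\xi)$ be the number of different active sets of weakly efficient flows. Equivalently, it is the number of faces of $X$ whose relative interiors contain such a flow.

**Definition 1**

Let $Y\subseteq\{x\ge0:\|x\|_1\le1\}$. The functions $f_p(x,s)$ are *$\beta$-regular on $Y$* if they are twice continuously differentiable near $Y\times[0,1]$ and satisfy on $Y\times[0,1]$ the following conditions:

- $0\le f_p\le\beta$;
- all first and second partial derivatives have absolute value at most $\beta$;
- $\partial f_p/\partial s\ge1$.

Our main case is the *moment multicriterion*

$$\min\,[M_1(x),\dots,M_q(x)]^T\quad\text{s.t. }x\in X,\qquad M_p(x)=E\big[((C+\xi)^Tx)^p\big]. \tag{2}$$

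Here $E$ is the expectation over the random cost vector $C$. Its coordinates may be dependent, and we assume that

$$C_e\ge0,\qquad E[C_e]\ge1,\qquad (E[C_e^q])^{1/q}\le B-1\qquad\text{for every arc }e. \tag{3}$$

If $0\in X$, then $0$ is the only weakly efficient flow of (2). Otherwise we choose the unit of flow so that $\min_X\|x\|_1=B^{-2}$. This does not change $N(\xi)$, because $M_p$ is homogeneous. Problem (2) is then equivalent to problem (1) with

$$f_p(x,s)=B^{2p}E[(C^Tx+s)^p]. \tag{4}$$

Put $X'=\{x\in X:\|x\|_1\le1\}$.

**Lemma 1**

Assume (3). If $x$ is weakly efficient for the moment criteria within a set $Y\subseteq R_+^m$, then $\|x\|_1\le B\|y\|_1$ for all $y\in Y$. On $\{x\ge0:B^{-2}\le\|x\|_1\le1\}$, and hence on $X'$, the functions (4) are $\beta$-regular with $\beta=q^2B^{3q}$ and have positive semidefinite Hessians.

Proof: See Appendix.

In particular, all weakly efficient flows of (2) satisfy $\|x\|_1\le1/B$.

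## 3. The Counting Method and the Algorithms

### 3.1. Premiums

Let $\Lambda=\{\lambda\in R^q_+:\sum_p\lambda_p=1\}$ and $F_\lambda=\sum_p\lambda_pf_p$. Define

$$r(\lambda,x,s)=\frac{\nabla_xF_\lambda(x,s)}{\partial_sF_\lambda(x,s)}\in R^m.$$

For $\beta$-regular criteria, the values $r,r'$ obtained from two full gradients $g,g'\in R^{m+1}$ satisfy

$$\|r-r'\|_\infty\le2\beta\|g-g'\|_\infty, \tag{5}$$

because the denominators are at least $1$ and all entries are bounded by $\beta$.

**Lemma 2**

Let $x$ be weakly efficient in (2) under (3), or in (1) with criteria $\beta$-regular on $X$. Then there is $\lambda\in\Lambda$ such that $x$ minimizes the linear function $y\mapsto(\xi+r)^Ty$ over $X$, where $r=r(\lambda,x,\xi^Tx)$.

Proof: See Appendix.

We call any such $\lambda$ a *weight* of $x$, and the corresponding $r$ a *premium* of $x$. In problem (2), convexity implies that $x$ also minimizes $F_\lambda(y,\xi^Ty)$ over $y\in X$.

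### 3.2. Thresholds

Fix a function $\Psi(x)=\sum_e\Psi_e(x_e)$ with convex $\Psi_e:R\to R$. We take $\Psi=0$ everywhere except in Example 2.

Let $X_A\ne\emptyset$. The bounds in $A$ then belong to different arcs, which we call the arcs of $A$. For $i\in A$, $c\in R^m$ and $t\ge0$ let

$$V_c(t)=\min\{\Psi(x)+c^Tx:\ x\in X_{A\setminus\{i\}},\ \text{bound }i\text{ has slack }t\},$$

with $\min\emptyset=+\infty$. This function is convex in $t$, so we may define the *threshold*

$$\gamma^A_i(c)=\lim_{t\downarrow0}\frac{V_c(t)-V_c(0)}t\in[-\infty,+\infty].$$

**Lemma 3**

Let the bound $i$ belong to the arc $e$. Put $\sigma=1$ if it is a lower bound and $\sigma=-1$ otherwise.

(a) The quantity $\gamma_i^A(c)-\sigma c_e$ does not depend on the coordinates of $c$ on the arcs of $A$.

(b) For all $c,c'$ we have $\gamma_i^A(c)\le\gamma_i^A(c')+m\|c-c'\|_\infty$.

(c) Let $x$ minimize $\Psi(y)+c^Ty$ over $X$. If $T(x)\cap A=A$, then $\gamma_i^A(c)\ge0$. If $T(x)\cap A=A\setminus\{i\}$, then $\gamma_i^A(c)\le0$.

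Proof: See Appendix.

**Definition 2**

A set $A\subseteq I$ is *critical for* $c$ if $X_A\neq\emptyset$ and $|\gamma_i^A(c)|\le\delta/2$ for all $i\in A$.

Let $\xi_{-A}$ denote the shifts outside the arcs of $A$, and let $r$ depend only on $\xi_{-A}$. By Lemma 3(a), if $A$ is critical for $\xi+r$, then each remaining shift lies in an interval of length $\delta$ determined by $\xi_{-A}$. Therefore

$$\Pr[A\text{ is critical for }\xi+r\mid\xi_{-A}]\le(2m)^{-|A|}. \tag{6}$$

These bounds have a constant sum:

$$\sum_{A\subseteq I}(2m)^{-|A|}\le\Big(1+\frac1{2m}\Big)^{2m}\le\exp(1). \tag{7}$$

### 3.3. Counting the Active Sets

A family $\mathcal T$ of subsets of a finite set *shatters* $A$ if every subset of $A$ has the form $T\cap A$ with $T\in\mathcal T$. *Pajor's lemma* [15] states that $\mathcal T$ shatters at least $|\mathcal T|$ sets.

Parts (b) and (c) of Lemma 3 have the following consequence.

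**Remark 1**

Suppose that every flow in a set $S$ minimizes $\Psi(y)+c'^Ty$ over $X$ for some $c'$ with $\|c'-c\|_\infty\le\delta/(2m)$. Then every set shattered by $\{T(x):x\in S\}$ is critical for $c$.

Unless stated otherwise, distances and diameters refer to the maximum norm.

**Lemma 4**

In the setting of Lemma 2, suppose that for every $A$ with $X_A\ne\emptyset$ there is a set $R_A\subseteq R^m$ with the following properties:

- it depends only on $\xi_{-A}$;
- it contains all premiums of weakly efficient flows lying in $X_A$;
- the expected minimum number of sets of diameter at most $\delta/m^2$ covering it is at most $K$.

Then $E_\xi[N]\le8K$.

Proof: See Appendix.

### 3.4. Error Analysis

The next lemma provides small covers for the moment criteria. It reflects the quadratic convergence of sandwich methods: an error of order $\epsilon^2$ on the frontier gives an error of order $\epsilon$ in the gradient.

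**Lemma 5**

Consider the functions (4) and a compact convex set $W\subseteq X'\times[0,1]$. Call $(\lambda,y)\in\Lambda\times W$ an *optimal pair* if $y$ minimizes $F_\lambda$ over $W$.

(a) If two optimal pairs satisfy $\|\lambda-\lambda'\|_1\le h\le1$, then $\|r(\lambda,y)-r(\lambda',y')\|_\infty\le4\beta^2\sqrt h$.

(b) For every $\epsilon>0$, the vectors $r(\lambda,y)$ of all optimal pairs can be covered by at most $(1+32q\beta^2/\epsilon)^{q-1}$ sets of diameter at most $\epsilon$.

Proof: See Appendix.

Without convexity, the cover comes from the shifts themselves. A set is *$\eta$-separated* if any two of its points are at distance at least $\eta$.

**Lemma 6**

Let $\Phi$ be a real lower semicontinuous function on a nonempty compact set $Y\subseteq[0,1]^m$. Let $0<\eta\le1$ and $h=\eta^2/(8m^2\varphi)$. Denote by $S(\xi)$ the set of points of $Y$ at which $\Phi(x)+\xi^Tx$ exceeds its minimum by at most $h$. The expected size of a largest $\eta$-separated subset of $S(\xi)$ is at most $6$.

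Proof: See Appendix.

### 3.5. Algorithms

Both algorithms concern problem (2).

#### 3.5.1. The Face Listing Algorithm (FLA)

Put $\eta=\delta/(8m)$ and $h=(\eta/(4\beta^2))^2$. Given a weight $\bar\lambda$, let $x^A$ be a minimizer of $F_{\bar\lambda}(x,\xi^Tx)$ over $X_A$. Let $r^A=r(\bar\lambda,x^A,\xi^Tx^A)$ and $\bar r=r^\emptyset$.

The *test* of a nonempty set $A$ may produce a *rule* for active sets $T$. It takes the first applicable case below.

1. If $X_A=\emptyset$, or $\|x^A\|_1>1$, or $\|r^A-\bar r\|_\infty>2\eta$, produce the rule $T\cap A\ne A$.
2. If $\gamma_i^A(\xi+\bar r)<-m\eta$ for some $i\in A$, produce the rule $T\cap A\ne A$.
3. If $\gamma_i^A(\xi+\bar r)>m\eta$ for some $i\in A$, produce the rule $T\cap A\ne A\setminus\{i\}$.
4. Otherwise $A$ *passes*.

The empty set always passes. A test needs one convex flow problem, and its thresholds are found by linear programming.

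**Input:** An instance of (2), and a grid of $O(h^{1-q})$ weights which comes within $\ell_1$ distance $h$ of every point of $\Lambda$. Perform the following steps for each grid weight $\bar\lambda$.

**Step 1.** Compute $\bar r$ and put $\mathcal A=\{\emptyset\}$.

**Step 2.** In order of increasing size, test every nonempty set whose maximal proper subsets all belong to $\mathcal A$. Add it to $\mathcal A$ if it passes, and record its rule otherwise.

**Step 3.** Order $I$ and put $\mathcal T_0=\{\emptyset\}$. For $k=1,\dots,|I|$, take each member of $\mathcal T_{k-1}$ with and without the $k$-th bound. Let $\mathcal T_k$ consist of the resulting sets which obey all rules involving only the first $k$ bounds. Output $\mathcal T_{|I|}$.

#### 3.5.2. The Segment Algorithm (SA)

Let $q=2$. This algorithm uses the standard technique of parametric quadratic programming.

For $T\subseteq I$, let $P_T$ be the set of pairs $(\tau,x)$, with $\tau\ge0$ and $x\in X_T$, which satisfy the Karush-Kuhn-Tucker conditions for minimizing $\tau M_1+M_2$ over $X$ with zero multipliers on the bounds outside $T$. These conditions are linear in $\tau$, $x$ and the multipliers, so $P_T$ is a polyhedron.

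**Input:** An instance of (2) with $q=2$.

**Step 1.** Compute the two lexicographic minima, with means $a_1\le a_2$. If $a_1=a_2$, output one of them and stop.

**Step 2.** Let $a$ be the midpoint of a maximal uncovered subinterval of $(a_1,a_2)$. Find a minimizer $x$ of $M_2$ over $X$ subject to $M_1=a$.

**Step 3.** Minimize and maximize $M_1$ over $P_{T(x)}\cap\{M_1\le a_2\}$. Output the segment joining the two resulting flows, and mark the closed interval between their means as covered. Return to Step 2 if any part of $(a_1,a_2)$ is uncovered.

## 4. Size of the Efficient Set and Complexity of the Algorithms

**Theorem 1**

Under assumption (3), the moment problem (2) satisfies

$$E_\xi[N]\le8\,\big(65\,q^5B^{6q}m^3\varphi\big)^{q-1}.$$

Proof: See Appendix.

The bound does not involve the supplies or the capacities. The next theorem shows that the faces can also be found.

**Theorem 2**

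Assume (3) and let $q$ be fixed.

(a) For every $\xi$, the output of FLA contains the active set of every weakly efficient flow of (2). Its expected size is $O((B^{6q}m^2\varphi)^{3(q-1)})$. The expected number of tests has the same bound multiplied by $m$. The convex subproblems are assumed to be solved exactly, with their gradients. The remaining work is polynomial in $m$, the size of the grid and the number of tests.

(b) For $q=2$, SA outputs at most $N(\xi)$ segments of efficient flows, and their images form exactly the efficient frontier.

Proof: See Appendix.

The list in (a) may include some inefficient faces. It serves all weights at once: for every $\lambda\in\Lambda$, each optimal flow minimizes the weighted sum over the affine hull of a listed face.

**Remark 2**

Theorems 1 and 2, and Theorem 6 below, use the density assumption only through the fact that a closed interval of length $\delta$ has probability at most $1/(2m)$. For an integer $\varphi\ge2$, they therefore also hold for shifts uniform on the $2m$ values $0,2\delta,\dots,2(2m-1)\delta$.

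Take these shifts, and suppose that the network data and the first and second moments of $C$, including the mixed ones, are rational. Convex quadratic programming takes polynomial time [19], and all interval endpoints in SA have polynomial length. Thus, under (3), SA computes the exact frontier in expected time polynomial in the input length, $B$ and $\varphi$.

We now drop convexity. The following theorem needs neither a network nor differentiability.

**Theorem 3**

Let $Y\subseteq\{x\ge0:\|x\|_1\le1\}$ be compact. Let $f_p:Y\times[0,1]\to[0,\beta]$ be continuous and satisfy $f_p(x,s')-f_p(x,s)\ge s'-s$ for $s'\ge s$. Consider problem (1) with feasible set $Y$. For $0<\eta\le1$, the expected size of a largest $\eta$-separated set of weakly efficient points is at most

$$6\,(10m^2\varphi\beta/\eta^2)^q.$$

Proof: See Appendix.

**Corollary 1**

Assume (3), and replace $X$ in (2) by any finite set of nonnegative integer vectors whose smallest $\ell_1$ norm is $U\ge1$. The expected number of weakly efficient solutions is at most $6(10q^2B^{3q+4}m^2U^2\varphi)^q$.

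Proof: See Appendix.

For paths and assignments we have $U\le m$.

**Theorem 4**

Let the flow polytope $X$ lie in $\{\|x\|_1\le1\}$, and let the criteria of (1) be $\beta$-regular on $X$. They need not be convex. Then

$$E_\xi[N]\le(qm\varphi\beta)^{O(q)},$$

with an absolute constant in the exponent.

Proof: See Appendix.

For example, a risk measure with $\rho(Z+s)=\rho(Z)+s$ gives the criterion $f(x,s)=\rho(C^Tx)+s$. Theorem 4 applies to such criteria whenever the bounds of Definition 1 hold.

## 5. Examples

**Example 1**

We attach $q-1$ networks of Zadeh's type to one arc with a random cost. The weights of the moments then control these networks independently.

**Theorem 5**

For every $q\ge2$ there is $c_q\in(0,1)$ with the following property. For each $k\ge1$ there is an instance of (2) with $(q-1)(8k+4)+1$ arcs, satisfying (3) with $B=q+5$, in which at least $2^{k(q-1)}$ vertices of $X$ are efficient for every $\xi\in[0,c_q2^{-k}/k]^m$.

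Proof: See Appendix.

Taking $\xi=0$ shows that assumption (3) alone does not prevent exponential efficient sets. Taking uniform shifts with $\varphi=k2^k/c_q$ gives

$$m=O(\log\varphi),\qquad N=\Omega\big((\varphi/\log\varphi)^{q-1}\big).$$

Hence the exponent of $\varphi$ in Theorem 1 cannot be lowered, even at the price of a larger polynomial in $m$.

**Example 2**

The variance does not change under a shift, so it does not satisfy Definition 1. For uncorrelated costs it is separable, and the thresholds apply directly.

**Theorem 6**

Let $\Psi$ be any separable convex function as in Section 3.2, let $\|\mu\|_\infty\le B-1$, and let $0<\tau_1\le\tau_2$. The expected number of active sets of minimizers of $\tau(\mu+\xi)^Tx+\Psi(x)$ over $X$, as $\tau$ ranges over $[\tau_1,\tau_2]$, is at most

$$3\big(1+8m^2\varphi B\ln(\tau_2/\tau_1)\big).$$

In particular, let the costs be uncorrelated, with mean vector $\mu$ and arbitrary positive variances. For rational data of length $L$, including $\varphi$, and the shifts of Remark 2, the mean-variance efficient set meets at most $\varphi B\cdot\mathrm{poly}(L)$ relatively open faces in expectation.

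Proof: See Appendix.

## 6. Conclusions

For a fixed number of moments and polynomially bounded $B$, exponential efficient sets are unstable. Random shifts of inverse polynomial size reduce the expected number of faces met to a polynomial, regardless of the capacities and of the dependence between costs. A family containing these faces can be listed with an expected polynomial number of convex subproblems. For two moments and rational data, the exact frontier is obtained in expected polynomial time.

The only structural property of networks that we used is the decomposition of a circulation into conforming vectors with entries $0,\pm1$. The upper bounds therefore hold for every totally unimodular matrix $D$.

The optimal dependence on $m$ and $B$ remains open, as does the optimal exponent of $\varphi$ for nonconvex criteria.

## Appendix

The events below are defined by projections of Borel sets, so they are measurable in the completed probability space.

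**Proof of Lemma 1**

For $x\ge0$, the inequalities of Jensen and Minkowski give

$$\|x\|_1\le M_p(x)^{1/p}\le B\|x\|_1\qquad(1\le p\le q).$$

If $\|x\|_1>B\|y\|_1$, then $y$ is strictly better in all criteria. This proves the first claim.

Let $B^{-2}\le\|x\|_1\le1$ and $s\in[0,1]$. The variable $Z=C^Tx+s$ is nonnegative, has mean at least $B^{-2}$, and has $L^q$ norm at most $B$. With $\tilde C=(C,1)$ we have

$$\nabla f_p=pB^{2p}E[Z^{p-1}\tilde C],\qquad\nabla^2f_p=p(p-1)B^{2p}E[Z^{p-2}\tilde C\tilde C^T],$$

where the Hessian is zero for $p=1$. The Hessians are positive semidefinite. By Hölder's inequality, $f_p$ and all these entries are at most $q^2B^{3q}$. Finally, Jensen's inequality gives $\partial_sf_p\ge B^{2p}B^{-2(p-1)}\ge1$. ■

**Proof of Lemma 2**

Let $v_p$ be the gradient at $x$ of $y\mapsto f_p(y,\xi^Ty)$. No $y\in X$ satisfies $v_p^T(y-x)<0$ for all $p$, since a short step towards $y$ would improve all criteria. By the minimax theorem, there is $\lambda\in\Lambda$ with $\sum_p\lambda_pv_p^T(y-x)\ge0$ for all $y\in X$. It remains to note that $\sum_p\lambda_pv_p=(\partial_sF_\lambda)(\xi+r)$ and $\partial_sF_\lambda>0$. ■

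**Proof of Lemma 3**

(a) The flows on the arcs of $A$ are fixed in the definition of $V_c(t)$. Their linear costs contribute exactly $\sigma c_et$ to $V_c(t)-V_c(0)$.

(b) If no positive slack is feasible, both thresholds equal $+\infty$. Otherwise take a feasible $t>0$. Let $x$ attain $V_c(0)$ and let $x'$ attain $V_{c'}(t)$.

The circulation $x'-x$ is a nonnegative combination of signed cycles whose nonzero entries agree in sign with $x'-x$. Let $z$ be the part of this combination formed by the cycles through $e$. Their coefficients sum to $t$, so $\|z\|_1\le mt$.

Both $x+z$ and $x'-z$ lie coordinatewise between $x$ and $x'$. They belong to $X_{A\setminus\{i\}}$ and have slacks $t$ and $0$, respectively. Separable convexity gives

$$\Psi(x+z)+\Psi(x'-z)\le\Psi(x)+\Psi(x').$$

Consequently

$$V_c(t)+V_{c'}(0)\le V_c(0)+V_{c'}(t)+(c-c')^Tz.$$

Rearrange, divide by $t$ and let $t\downarrow0$.

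(c) The convex function $V_c$ attains its minimum at $0$ in the first case, and at a positive point in the second. ■

**Proof of Lemma 4**

Partition $R^m$ into cubes of side $\delta/m$, using a grid translated uniformly at random and independently of $\xi$. In each coordinate, a set of diameter at most $\delta/m^2$ meets at most two grid intervals, and it meets two with probability at most $1/m$. The translations in different coordinates are independent, so the set meets at most $(1+1/m)^m\le\exp(1)$ cubes in expectation. Hence $R_A$ meets at most $K\exp(1)$ cubes in expectation.

For a cube $Q$ with center $r_Q$, let $\mathcal T_Q$ be the family of active sets of weakly efficient flows having a premium in $Q$. Suppose that $\mathcal T_Q$ shatters $A$. Then one of these flows lies in $X_A$, so $Q$ meets $R_A$. By Remark 1, $A$ is also critical for $\xi+r_Q$. Pajor's lemma gives

$$N\le\sum_Q|\mathcal T_Q|\le\sum_{A:\,X_A\ne\emptyset}\ \sum_{Q:\,Q\cap R_A\ne\emptyset}\mathbf 1[A\text{ is critical for }\xi+r_Q].$$

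For each $A$, condition on the grid and on $\xi_{-A}$. This fixes the cubes in the inner sum, so (6) applies to each of them. By (7), we obtain $E_\xi[N]\le K\exp(2)\le8K$. ■

**Proof of Lemma 5**

Take optimal pairs $(\lambda,y)$ and $(\lambda',y')$. Put $g=\nabla F_\lambda(y)$, $g'=\nabla F_{\lambda'}(y')$ and $d=y'-y$. Write $f=(f_1,\dots,f_q)$ and

$$\Gamma=(\lambda-\lambda')^T(f(y')-f(y))=[F_\lambda(y')-F_\lambda(y)]+[F_{\lambda'}(y)-F_{\lambda'}(y')]\ge0.$$

Let $\nu_p=\min(\lambda_p,\lambda_p')$. Optimality gives $g^Td\ge0$, so by convexity

$$F_\lambda(y')-F_\lambda(y)\ge\sum_p\nu_p\big[f_p(y')-f_p(y)-\nabla f_p(y)^Td\big].$$

Adding the symmetric inequality yields $\Gamma\ge d^THd$, where

$$H=\int_0^1\sum_p\nu_p\nabla^2f_p(y+td)\,dt.$$

The matrix $H$ is positive semidefinite with diagonal entries at most $\beta$. By the Cauchy-Schwarz inequality, $\|Hd\|_\infty\le\sqrt{\beta\Gamma}$. Since $Hd=\sum_p\nu_p(\nabla f_p(y')-\nabla f_p(y))$, we obtain

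$$\|g-g'\|_\infty\le\sqrt{\beta\Gamma}+\beta\|\lambda-\lambda'\|_1. \tag{8}$$

(a) Here $\Gamma\le\beta h$, so (8) gives $\|g-g'\|_\infty\le2\beta\sqrt h$. Apply (5).

(b) Let $\Pi$ be the orthogonal projection of $R^q$ onto the subspace of vectors with coordinate sum zero. Assign to an optimal pair the point $P=\Pi(\beta\lambda-f(y))$. It lies in a Euclidean ball of dimension $q-1$ and radius $2\beta\sqrt q$.

For two pairs we have $P-P'=v+w$, where $v=\beta(\lambda-\lambda')$ and $w=\Pi(f(y')-f(y))$. Since $v^Tw=\beta\Gamma\ge0$,

$$\|v\|_2\le\|P-P'\|_2,\qquad4\beta\Gamma\le\|P-P'\|_2^2.$$

By (8) and (5), it follows that $\|r-r'\|_\infty\le4\beta\sqrt q\,\|P-P'\|_2$.

A ball of radius $R$ in dimension $q-1$ can be covered by at most $(1+4R/\rho)^{q-1}$ sets of Euclidean diameter $\rho$. Take $R=2\beta\sqrt q$ and $\rho=\epsilon/(4\beta\sqrt q)$. ■

**Proof of Lemma 6**

For every coordinate, choose independently a uniformly translated grid of mesh $\eta$. Call its points in $[0,1]$ *levels*. There are at most $2/\eta$ levels per coordinate.

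Put $\kappa=\eta/(4m)$. Call a point *safe* if each of its coordinates is at distance at least $\kappa$ from all corresponding levels. A fixed point is safe with probability at least $1/2$.

To a safe point $x$ assign the set of pairs $(e,t)$ such that $t$ is a level of coordinate $e$ and $x_e>t$. Safe points at distance at least $\eta$ receive different sets. Let $\mathcal U(\xi)$ be the family assigned to the safe points of $S(\xi)$. By Pajor's lemma, the expectation to be bounded is at most twice the expected number of sets shattered by $\mathcal U(\xi)$.

Fix the levels. A shattered set contains at most one level of each coordinate, so it has the form $\{(e,t_e):e\in J\}$. Suppose that it is shattered for two shift vectors $\xi,\xi'$ which agree outside $J$.

Choose a safe $x\in S(\xi)$ which, for $e\in J$, lies above $t_e$ exactly when $\xi_e>\xi'_e$. Choose a safe $x'\in S(\xi')$ with the opposite pattern. Then

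$$2\kappa\|\xi-\xi'\|_1\le(\xi-\xi')^T(x-x')\le2h.$$

The second inequality follows by adding the near-optimality inequalities for $x$ and $x'$.

Thus, given the shifts outside $J$, shattering confines the remaining shifts to a box of side $h/\kappa=\eta/(2m\varphi)$. Its probability is at most $(\eta/(2m))^{|J|}$. Summing over $J$ and the levels gives at most $(1+1/m)^m<3$. ■

**Proof of Theorem 1**

Fix $A$ with $X_A\ne\emptyset$. Let $\xi^\circ$ be obtained from $\xi$ by setting the shifts on the arcs of $A$ to zero, and put

$$W_A=\{(x,\xi^{\circ T}x):x\in X_A\cap X'\}.$$

Let $R_A$ consist of the vectors $r(\lambda,y)$ of all optimal pairs for $W_A$. This set depends only on $\xi_{-A}$. We claim that

$$x\in X'\text{ and }x\text{ minimizes }F_\lambda(y,\xi^Ty)\text{ over }X_A\quad\Longrightarrow\quad r(\lambda,x,\xi^Tx)\in R_A. \tag{9}$$

On $X_A$ we have $\xi^Ty=\xi^{\circ T}y+s_0$ with a constant $s_0\ge0$. By (4) and the binomial theorem, there are $\lambda'\in\Lambda$, $\alpha>0$ and a constant $\alpha_0$ such that

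$$F_\lambda(y,s+s_0)=\alpha_0+\alpha F_{\lambda'}(y,s)\qquad\text{for all }(y,s).$$

Hence $(x,\xi^{\circ T}x)$ minimizes $F_{\lambda'}$ over $W_A$. The two gradients are proportional, so they give the same vector $r$. This proves (9).

In particular, $R_A$ contains every premium of every weakly efficient flow in $X_A$. Apply Lemma 5(b) with $\epsilon=\delta/m^2=1/(2m^3\varphi)$, and then Lemma 4. We obtain

$$E_\xi[N]\le8(1+64q\beta^2m^3\varphi)^{q-1}.$$

Substitute $\beta=q^2B^{3q}$. ■

**Proof of Theorem 2**

(a) Let $x$ be weakly efficient, with a weight within $\ell_1$ distance $h$ of $\bar\lambda$ and the corresponding premium $r$. We first show that $T(x)$ obeys every rule produced for $\bar\lambda$. Lemma 5(a), applied to $\{(y,\xi^Ty):y\in X'\}$, gives $\|r-\bar r\|_\infty\le\eta$.

Suppose that $A\subseteq T(x)$. Then $X_A\ne\emptyset$, and Lemma 1 gives $\|x^A\|_1\le B\|x\|_1\le1$. Lemma 5(a), applied to $\{(y,\xi^Ty):y\in X_A\cap X'\}$, gives $\|r^A-r\|_\infty\le\eta$. Thus case 1 of the test does not occur. By Lemma 3 we have $\gamma_i^A(\xi+\bar r)\ge-m\eta$ for all $i\in A$, so case 2 does not occur either.

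If $X_A\ne\emptyset$ and $T(x)\cap A=A\setminus\{i\}$, Lemma 3 gives $\gamma_i^A(\xi+\bar r)\le m\eta$. Hence case 3 does not forbid this pattern. Therefore $T(x)$ is output.

Next we bound $|\mathcal A|$. By Lemma 5(b), we can choose at most $K=(1+32q\beta^2/\eta)^{q-1}$ points, depending only on $\xi_{-A}$, which come within $\eta$ of every point of $R_A$.

If $A$ passes, then $r^A\in R_A$ by (9). One chosen point $r^*$ is then within $3\eta$ of $\bar r$, and

$$|\gamma_i^A(\xi+r^*)|\le4m\eta=\delta/2\qquad(i\in A).$$

So $A$ is critical for $\xi+r^*$. By (6) and (7), $E_\xi|\mathcal A|\le3K$.

Every set outside $\mathcal A$ contains a minimal such set, and the latter has a recorded rule. Thus $\mathcal T_k$ shatters only members of $\mathcal A$, and Pajor's lemma gives $|\mathcal T_k|\le|\mathcal A|$. Step 2 makes at most $2m|\mathcal A|$ tests. Finally, $K=O((\beta^2m^2\varphi)^{q-1})$, and the grid has $O((\beta^2m^2\varphi)^{2(q-1)})$ weights. The stated bounds follow.

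(b) The frontier is the graph of a convex decreasing function on $[a_1,a_2]$. If $(\tau,y)\in P_T$, then $y$ minimizes $M_2$ among flows with the same mean. It is therefore efficient whenever $M_1(y)\le a_2$. Since $P_T$ is convex, all output segments consist of efficient flows.

At $a\in(a_1,a_2)$ the frontier has a finite nonpositive subgradient. The flow $x$ in Step 2 is therefore efficient and satisfies $(\tau,x)\in P_{T(x)}$ for some $\tau\ge0$. So Step 3 covers $a$. The set $T(x)$ cannot have occurred before, since $a$ was uncovered. After at most $N$ iterations, finitely many closed intervals cover $(a_1,a_2)$, and hence also its endpoints. ■

**Proof of Theorem 3**

Put $h=\eta^2/(8m^2\varphi)$. For each target $a\in\{0,h,\dots,\lceil\beta/h\rceil h\}^q$ define

$$Y_a=\{x\in Y:f_p(x,0)\le a_p\text{ for all }p\},$$

$$\psi_a(x)=\max\{s\in[0,1]:f_p(x,s)\le a_p\text{ for all }p\}\qquad(x\in Y_a).$$

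The set $Y_a$ is compact and $\psi_a$ is upper semicontinuous. Neither depends on $\xi$. For nonempty $Y_a$, let $S_a(\xi)$ be the set in Lemma 6 for $\Phi=-\psi_a$ on $Y_a$.

Let $x$ be weakly efficient. Round its criteria up to a target $a$, so that $a_p-h<f_p(x,\xi^Tx)\le a_p$ for all $p$. Then $x\in Y_a$ and $\xi^Tx-\psi_a(x)\le0$.

If some $y\in Y_a$ satisfied $\xi^Ty-\psi_a(y)\le-h$, we would have

$$f_p(y,\xi^Ty)\le f_p(y,\psi_a(y))-h\le a_p-h<f_p(x,\xi^Tx)$$

for all $p$. This contradicts weak efficiency, so $x\in S_a(\xi)$.

There are at most $(2+\beta/h)^q\le(10m^2\varphi\beta/\eta^2)^q$ targets, since $\beta,\varphi\ge1$. By Lemma 6, the stated bound holds for the whole union $\bigcup_aS_a(\xi)$, which contains all weakly efficient points. ■

**Proof of Corollary 1**

Divide all vectors by $B^2U$. By Lemma 1, every weakly efficient vector has $\ell_1$ norm at most $1$, and on the feasible vectors with this property the functions (4) are $q^2B^{3q}$-regular. Apply Theorem 3 to these vectors with $\eta=1/(B^2U)$. ■

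**Proof of Theorem 4**

Fix $A$ with $X_A\ne\emptyset$. Carry out the construction in the proof of Theorem 3 with $Y=X_A$, and call the resulting union $S^A$. It contains all weakly efficient flows lying in $X_A$. The shifts on the arcs of $A$ add only a constant to $\xi^Tx$ on $X_A$, so $S^A$ depends only on $\xi_{-A}$. We may therefore take

$$R_A=\{r(\lambda,x,s):\lambda\in\Lambda,\ x\in S^A,\ s\in[0,1]\}.$$

By Definition 1 and (5), the map $r$ is Lipschitz on $\Lambda\times X\times[0,1]$ with constant $2\beta^2(q+m+1)$. Put

$$\eta=\frac{\delta}{4m^2\beta^2(q+m+1)}.$$

Cover $S^A$ by balls of radius $\eta$ centered at a largest $\eta$-separated subset. Cover $\Lambda\times[0,1]$ by at most $\eta^{-q-1}$ cubes of side $2\eta$. The image under $r$ of each product of a ball and a cube has diameter at most $\delta/m^2$. Lemma 4 gives

$$E_\xi[N]\le48\,(10m^2\varphi\beta/\eta^2)^q\,\eta^{-q-1}=(qm\varphi\beta)^{O(q)}.\qquad■$$

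**Proof of Theorem 5**

*The counting network.* We use the version of Zadeh's network from [20]. The network $G_0$ is one arc $s_0t_0$ with capacity $1$ and cost $0$. To obtain $G_i$ from $G_{i-1}$, put $d=2^{i-1}$ and add nodes $s_i,t_i$ and four arcs of capacity $d$. The arcs $s_is_{i-1}$ and $t_{i-1}t_i$ cost $0$. The arcs $s_it_{i-1}$ and $s_{i-1}t_i$ cost $d-\frac12$.

Let $g_i(v)$ be the minimum cost of sending $v\in[0,2^i]$ units from $s_i$ to $t_i$. We claim that its slopes on the successive unit intervals are $0,1,\dots,2^i-1$.

If $y$ units pass through $G_{i-1}$, the least cost is $g_{i-1}(y)+(d-\frac12)(v-y)$. By induction the slopes of $g_{i-1}$ are at most $d-1$, so the largest feasible $y$ is best. It equals $\min(v,2d-v)$. Thus

$$g_i(v)=\begin{cases}g_{i-1}(v)&\text{for }v\le d,\\ g_{i-1}(2d-v)+(2d-1)(v-d)&\text{for }v\ge d,\end{cases}$$

which proves the claim.

*The weights.* Consider the linear system in $\lambda$

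$$\sum_{p=1}^qp\lambda_pz_i^{p-1}=w_i\qquad(i=1,\dots,q). \tag{10}$$

Let $w^\circ$ be its left side for $z_i=i$ and equal positive $\lambda_p$, scaled so that $\sum_iw_i^\circ=1$. The matrix is a Vandermonde matrix with rescaled columns, so it is invertible. By continuity there is $\rho\in(0,1]$, depending only on $q$, such that (10) has a positive solution whenever $|z_i-i|\le2\rho$ and $|w_i-w_i^\circ|\le q\rho$ for all $i$. Put $c_q=\rho/13$.

*The instance.* Let $\omega$ be uniform on $\{1,\dots,q\}$. Take one separate arc with fixed flow $1$ and cost $\omega$. Add $q-1$ disjoint copies of $G_k$, with costs multiplied by $\rho2^{-k}$. Close copy $j$ into a circulation network by a return arc $t_ks_k$ with capacity $2^k$ and cost

$$-\rho/2+w_j^\circ-\mathbf 1[\omega=j].$$

Multiply all capacities in the copies by a small $\epsilon>0$. Each copy has $4k+2$ arcs, with costs in $[-2,2]$.

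To satisfy (3), replace each arc of a copy, with capacity $u_e$ and cost $C_e$, as follows. Create a node with demand $u_e$. Join the tail to it by an arc of cost $3+C_e$, and the head by an arc of cost $3$, both of capacity $u_e$. Increase the supply of the head by $u_e$.

The new arcs carry $x_e$ and $u_e-x_e$, so the total cost changes only by a constant. Their shifts change the effective cost of the original arc by at most $\|\xi\|_\infty$. All costs now lie in $[1,\max(q,5)]$. Choose $\epsilon$ so small that the copies always contribute at most $\rho$ to the shifted total cost.

*The efficient vertices.* Fix $v\in\{1,\dots,2^k\}^{q-1}$ and define

$$w_j=w_j^\circ-\rho/2+\rho2^{-k}(v_j-\tfrac12)\quad(j<q),\qquad w_q=1-\sum_{j<q}w_j.$$

Let $C(i)$ be the cost vector when $\omega=i$, and put $\bar c=\sum_iw_iC(i)$. Under $\bar c$, the return arc of copy $j$ has effective cost $-\rho2^{-k}(v_j-\frac12)$. Its optimal flow is therefore $\epsilon v_j$, and changing this flow costs at least $\rho2^{-k-1}$ per unit.

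Let $x$ be a vertex minimizing $(\bar c+\xi)^Tx$. Its return flows are also $\epsilon v_j$. Otherwise, its difference from a $\bar c$-optimal flow would contain a conforming cycle through a return arc. The $\bar c$-cost of this cycle would be at least $\rho2^{-k-1}$ and its shifted cost at most $0$. This is impossible, because $(4k+2)\|\xi\|_\infty<\rho2^{-k-1}$.

Put $z_i=(C(i)+\xi)^Tx$. Then $|z_i-i|\le2\rho$, so (10) has a positive solution $\lambda$. The gradient of $\sum_p\lambda_pM_p$ at $x$ equals $(\bar c+\xi)/q$. By convexity, $x$ minimizes this positive combination of the criteria, so it is efficient. Different vectors $v$ give different vertices. ■

**Proof of Theorem 6**

Put $h=\delta/(2mB)$. Cover $[\tau_1,\tau_2]$ by at most $1+(2/h)\ln(\tau_2/\tau_1)$ intervals of the form $[\tau_0,(1+h)\tau_0]$.

For $\tau$ in such an interval, every minimizer also minimizes $\Psi(x)/\tau_0+c'^Tx$, where $c'=(\tau/\tau_0)(\mu+\xi)$. We have

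$$\|c'-(\mu+\xi)\|_\infty\le hB=\delta/(2m).$$

Use the thresholds for the separable function $\Psi/\tau_0$. By Remark 1 and Pajor's lemma, the number of active sets in this interval is at most the number of sets critical for $\xi+\mu$. Its expectation is less than $3$, by (6) and (7). Since $2/h=8m^2\varphi B$, the first claim follows.

For the second claim, let $\Psi$ be the variance of the total cost. It is strictly convex, so both lexicographic minima are unique. Every other efficient flow is a minimizer for some $\tau>0$.

Fix an active set $T$ which occurs for a positive $\tau$. The values of $\tau\ge0$ at which it occurs form an interval. The closure of this interval is the projection of a rational polyhedron, defined like $P_T$ with $\Psi$ in place of $M_2$. Its finite endpoints therefore have length polynomial in $L$. Hence $T$ occurs at some $\tau\in[2^{-\mathrm{poly}(L)},2^{\mathrm{poly}(L)}]$, with the same polynomial for all outcomes of $\xi$. Apply the first claim to this range. ■
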